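# Track-and-Stop Under Ties and the Need for Forced Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Track-and-Stop is the standard asymptotically optimal algorithm for best-arm identification. It forces every arm to be pulled about $\sqrt t$ times, a safeguard justified by instances with tied suboptimal arms. We determine what the safeguard is needed for, in the case of Gaussian arms and cumulative tracking. Without it, the algorithm still stops almost surely and is pathwise optimal on every instance. Ties do, however, give the stopping time a heavy tail. If ties come in pairs and $k$ arms lie above the best tied pair, ratio tracking is still running at time $T$ with probability $T^{-(\sqrt{k+1}-1)/4+o(1)}$, whatever the gaps. Its expected sample complexity is infinite for $k\le23$ and asymptotically optimal for $k\ge24$. Finally, any sublinear exploration rate that grows faster than $\log t$ gives optimality in expectation on all instances, and no rate $O(\log t)$ does.

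## 1 INTRODUCTION

In fixed-confidence best-arm identification, a learner samples from $K$ distributions until it can name the one with the largest mean, with error probability at most $\delta$. Garivier and Kaufmann (2016) showed that about $T^*(\mu)\log(1/\delta)$ samples are necessary. Their Track-and-Stop algorithm attains this bound by computing the optimal sampling proportions for the empirical means and following them.

Track-and-Stop also uses forced exploration, whose role has remained unclear. Garivier and Kaufmann (2016, Section 6) observe that it is rarely useful. They also state, without proof, that when the second and third means are equal, it is needed to prevent a positive probability of never stopping. Barrier et al. (2022) point out that the rate $\sqrt t$ has no justification beyond lying between constant and linear growth. This leaves two questions. *What happens under ties if forced exploration is removed? How much of it is necessary?*

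Suppose the best arm looks poor after its first pull, and two tied arms lead the ranking. Their empirical gap tends to zero, so the plug-in proportions of all other arms tend to zero too. Arguments that keep the proportions bounded below therefore fail.

The squared gap, however, is typically of order $1/t$, which is not summable. The noise in the tied arms thus supplies a small amount of exploration. The best arm stays neglected only if the tied arms remain unusually close, or if its own rewards are unusually low. These are the lower and upper deviations of one quadratic functional of Gaussian noise, the sum of squared running averages. Balancing them gives the exact tail exponent of the stopping time. Appendix A reviews earlier work.

### 1.1 Outline and Contributions

1. Without forced exploration, Track-and-Stop stops almost surely and is pathwise optimal under arbitrary ties among suboptimal arms (Theorem 1). The non-termination described above does not occur for Gaussian arms with cumulative tracking.
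2. Every tie gives a polynomial lower bound on the tail of the stopping time (Theorem 2).
3. When ties come in pairs, we prove a matching upper bound (Theorem 3). It is precise enough to decide the critical case, where the exponent is one.
4. The amount of forced exploration needed for optimality in expectation on all instances has a threshold at $\log t$ (Theorem 4).

**Table 1: Guarantees for Track-and-Stop.** The last row concerns ratio tracking with no three equal means.

| Forced pulls per arm | Reference | Expected sample complexity |
|---|---|---|
| order $\sqrt t$ | Garivier and Kaufmann (2016) | optimal on all instances |
| $\omega(\log t)$ and $o(t)$ | Theorem 4 | optimal on all instances |
| $O(\log t)$ | Theorem 4 | infinite on some instance |
| one | Corollary 1 | infinite if $k\le23$, optimal if $k\ge24$ |

## 2 PROBLEM SETUP

There are $K\ge3$ arms with means $\mu_1,\dots,\mu_K$, and the largest mean is unique. The $n$-th pull of arm $a$ returns $\mu_a+\xi_{a,n}$, where the $\xi_{a,n}$ are independent standard Gaussians. For any sequence $z$, write $\bar z_n=(z_1+\dots+z_n)/n$. After $t$ rounds, arm $a$ has $N_a(t)$ pulls and empirical mean $\hat\mu_a(t)$. Almost surely, no two empirical means ever coincide.

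Consider a mean vector $\theta$ with a unique largest coordinate $b$, called the *leader*, and gaps $x_a=\theta_b-\theta_a$. Define
$$\rho(\theta)=\max_w\min_{a\ne b}\frac{x_a^2}{1/w_b+1/w_a},$$
where $w$ ranges over probability vectors. Let $w^*(\theta)$ be the maximizer, and let $T^*(\mu)=2/\rho(\mu)$.

For $\theta=\hat\mu(t)$, we write $x_a(t)$, $\rho(t)$ and $w(t)$ for the gaps, the value and the maximizer. We write $g(t)$ for the gap between the two largest empirical means. The stopping statistic is
$$Z(t)=\min_{a\ne b}\frac{x_a(t)^2}{2\,(1/N_b(t)+1/N_a(t))}.$$

> **Algorithm 1: Track-and-Stop with exploration rate $f$**
>
> **Input:** a nondecreasing $f\ge1$ with $f(t)=o(t)$, and a threshold $\beta$.
>
> Set $N(0)=W(0)=0$. For $t=0,1,\dots$:
>
> 1. If $t\ge K$ and $Z(t)>\beta(t,\delta)$, stop and output the leader.
> 2. If $\min_aN_a(t)<f(t)$, pull a least-pulled arm $a$ and set $W(t+1)=W(t)+e_a$.
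> 3. Otherwise, set $W(t+1)=W(t)+w(t)$. Pull an arm maximizing $W_a(t+1)-N_a(t)$ (*difference rule*), or one minimizing $N_a(t)/W_a(t+1)$ (*ratio rule*).

The difference rule is the C-Tracking rule of Garivier and Kaufmann (2016). The ratio rule is that of Degenne et al. (2019). Results apply to both unless one is named. When $f\equiv1$, each arm is pulled once and nothing further is forced.

The choice of arms does not depend on $\delta$. We therefore let sampling continue forever, and write $\tau_\delta$ for the first time the test in step 1 succeeds. We assume
$$\log(1/\delta)+\log\log(et)-C\;\le\;\beta(t,\delta)\;\le\;\beta_0(\delta)+C\log t,\tag{1}$$
where $\beta_0(\delta)\sim\log(1/\delta)$ as $\delta\to0$. This includes the thresholds $\log(Ct^c/\delta)$ for which Garivier and Kaufmann prove error probability at most $\delta$.

Constants $c,C>0$ and asymptotic notation may depend on $K$, $\mu$, $f$ and other fixed parameters, but not on time. We write $h_n=\sum_{i\le n}1/i$.

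## 3 NOTIONS OF OPTIMALITY

Every $\delta$-correct method satisfies $\liminf_{\delta\to0}\mathbb E\tau_\delta/\log(1/\delta)\ge T^*(\mu)$ (Garivier and Kaufmann, 2016). We distinguish two ways of matching this rate. The algorithm is

- *pathwise optimal* if $\tau_\delta/\log(1/\delta)\to T^*(\mu)$ almost surely;
- *optimal in expectation* if $\limsup_{\delta\to0}\mathbb E\tau_\delta/\log(1/\delta)\le T^*(\mu)$.

The *depth* of a pair $p\ne q$ with $\mu_p=\mu_q$ is the number of other arms with mean at least $\mu_p$. Let $k\ge1$ be the smallest depth of a tied pair, with $k=\infty$ if there is no tie. Define
$$\alpha(u)=\frac{\sqrt{u+1}-1}{4},\qquad\text{so that}\qquad \alpha(u)\,(2\alpha(u)+1)=\frac u8.$$

## 4 SELF-EXPLORATION

The first lemma says that adaptive sampling cannot keep the top two arms much closer than the noise level.

**Lemma 1.** *If $f\equiv1$, then $\sum_t g(t)^2=\infty$ almost surely.*

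Each arm's weight is at least $g(t)^2$ times a positive random constant. Hence no arm is abandoned.

**Theorem 1.** *Let $f\equiv1$. On every instance, almost surely, $N(t)/t\to w^*(\mu)$ and $\tau_\delta<\infty$ for all $\delta$. The algorithm is pathwise optimal.*

Both statements are proved in Appendix C.

## 5 LOWER BOUNDS

We begin with the cost of keeping a tied pair close. Translating all rewards does not affect the algorithm, so we take the common mean to be zero.

**Lemma 2.** *Let $f(t)=O(\log t)$ and $\mu_p=\mu_q=0$ with $p\ne q$. Fix $\gamma,\eta>0$ and put $v=1/(4\gamma+1)$. There are $\delta_0>0$ and events $\mathcal P_T$, determined by the noise of $p$ and $q$, with*
$$\mathbb P(\mathcal P_T)\ge T^{-2\gamma^2v-o(1)},$$
*on which the following hold.*

1. *$|\bar\xi_{p,n}|,|\bar\xi_{q,n}|\le\eta$ for all $n\le T$.*
2. *Let $t\le T$, and suppose every other arm satisfies $\hat\mu_a(s)\le-2\eta$ for $K\le s\le t$. Then $\tau_\delta>t$ for all $\delta\le\delta_0$, and $\sum_{s=K}^t\rho(s)\le(v+o(1))\log T$.*

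It remains to hold $k$ arms below the pair. For each of them, rewards proportional to $-n^{-1/2}$ achieve this at a probability cost close to $T^{-v/8}$. Optimizing over $\gamma$ gives the exponent.

**Theorem 2.** *Let $f\equiv1$ and $k<\infty$. There is $\delta_0>0$ such that for every $\delta\le\delta_0$,*
$$\mathbb P(\tau_\delta>T)\ge T^{-\alpha(k)-o(1)}\qquad(T\to\infty).$$

The proofs are in Appendices D and E.

## 6 A MATCHING UPPER BOUND

**Theorem 3.** *Let $f\equiv1$ and $k<\infty$, and suppose no three arms have the same mean. Fix $\delta$.*

1. *Under the ratio rule, for some $c>0$ and all large $T$,*
$$\mathbb P(\tau_\delta>T)\le T^{-\alpha(k)}\exp\Big(-\frac{c\log T}{(\log\log T)^2}\Big).$$
*If $k\ge24$, the algorithm is optimal in expectation.*
2. *Under the difference rule, $\mathbb P(\tau_\delta>T)\le T^{-\alpha(k')+o(1)}$, where $k'=k\min\{1,4/(h_K+1)\}$. In particular, $k'=k$ when $K\le10$. If $k'>24$, the algorithm is optimal in expectation.*

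The proof is in Appendix F. Its first step also covers the degenerate case $k=\infty$, where both rules are optimal in expectation. Since $\alpha(23)<1=\alpha(24)$, we obtain the following.

**Corollary 1.** *Let $f\equiv1$.*

1. *Under the ratio rule, with no three equal means, the algorithm is optimal in expectation if and only if $k\ge24$.*
2. *Under either rule, with $K\le25$, it is optimal in expectation if and only if there is no tie. For the ratio rule, this equivalence fails at $K=26$.*

*In the non-optimal cases, $\mathbb E\tau_\delta=\infty$ for all small $\delta$.*

For example, with three arms and $\mu_1>\mu_2=\mu_3$, both rules have tail exponent exactly $(\sqrt2-1)/4\approx0.104$.

**Remark 1.** We do not determine the exact exponent when three or more means coincide, or for the difference rule with $K>10$. We do not treat D-Tracking or non-Gaussian rewards.

## 7 FROM SELF-EXPLORATION TO FORCED EXPLORATION

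By Theorems 1 and 2, forced exploration serves only to shorten rare, very long runs. The next result, proved in Appendix G, identifies how much of it is needed. It places no restriction on the multiplicity of ties.

**Theorem 4.** *Let $K\ge3$.*

1. *If $f(t)/\log t\to\infty$, Algorithm 1 is optimal in expectation on every instance.*
2. *If $f(t)=O(\log t)$, there is an instance on which $\mathbb E\tau_\delta=\infty$ for all small $\delta$.*

## A RELATED WORKS

### A.1 Best-arm identification

Sampling from a plug-in optimal design goes back to Chernoff (1959). The analyses of Track-and-Stop by Garivier and Kaufmann (2016) and Poiani et al. (2025) use forced exploration. Lemma 7 and part 1 of Theorem 4 are adaptations of Garivier and Kaufmann's argument.

Degenne et al. (2019) and Barrier et al. (2022) obtain exploration by modifying the target with confidence regions. Top-two methods explore implicitly, and the analyses of Qin et al. (2017) and Jourdan et al. (2022) assume distinct means. Our subject is the unmodified target in the presence of ties.

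### A.2 Plug-in sampling

Pedramfar and Ravanbakhsh (2026) show that plug-in sampling from a softmax target needs almost no exploration. They bound the plug-in probabilities from below and turn that bound into sample counts. We use the same step through Lemma 3(iv). Their lower bound is uniform over the rounds of a run. Under ties, ours decays like $1/t$, and its fluctuations determine the outcome.

### A.3 Probabilistic tools

Lemma 1 is a discrete Tanaka-type estimate, and Lemma 6 is a discrete Cameron–Martin computation. The identity in Lemma 5 comes from Elliott's proof of Hardy's inequality. The improvement of order $1/\log^2M$ for $M$ terms is known (Dimitrov et al., 2021), and we include a short proof.

## B USEFUL LEMMAS

We use three standard facts.

- **Doob's inequality** for the reverse martingale $\bar\xi_{a,n}$ gives $\mathbb E\sup_{m\ge n}\bar\xi_{a,m}^2\le4/n$.
- **Gaussian concentration** (Boucheron et al., 2013). A $\kappa$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F\ge\mathbb EF+y)\le e^{-y^2/(2\kappa^2)}$ for $y\ge0$.
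- **Šidák's inequality** (Šidák, 1967). Centered jointly Gaussian variables satisfy $\mathbb P(|G_i|\le c_i\ \forall i)\ge\prod_i\mathbb P(|G_i|\le c_i)$. In particular, $\mathbb P(|\bar\xi_{a,n}|\le\eta\ \forall n)>0$ for every $\eta>0$.

We also use the Gaussian case of the characterization in Garivier and Kaufmann (2016, Section 2). The vector $w=w^*(\theta)$ is unique, positive and continuous in $\theta$, and it satisfies
$$\frac{x_a^2}{1/w_b+1/w_a}=\rho\quad(a\ne b),\qquad w_b^2=\sum_{a\ne b}w_a^2.\tag{2}$$

**Lemma 3.** *Let $b'$ be the runner-up, $g=x_{b'}$, and $\omega=1-w_b-w_{b'}$. Then:*

- *(i) $1/(2K)\le w_{b'}\le w_b\le1/2$, and both weights are at least $1/2-\omega$;*
- *(ii) $w_ax_a^2=\rho\,(1+w_a/w_b)\in[\rho,2\rho]$ for $a\ne b$;*
- *(iii) $(1-2\omega)g^2/4\le\rho\le g^2/4$;*
- *(iv) $w_a\ge g^2/(4K\max_ix_i^2)$ for every $a$.*

*Proof.* By (2), the weights are ordered like the means, and $w_b\le\sum_{a\ne b}w_a$. This gives (i) and (ii). For (iii), note that $4\le1/w_b+1/w_{b'}\le2/w_{b'}$. The same inequality gives $\rho\ge g^2/(4K)$, so (iv) follows from (i) and (ii). ∎

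**Lemma 4.** *At all times, $-1\le W_a(t)-N_a(t)\le K-1$. If $f\equiv1$, then*
$$\sum_{t:\,N_a(t)=n}w_a(t)\le K+1,\qquad\sum_{t:\,N_a(t)<M}w_a(t)\le M+K.$$

*Proof.* Forced rounds leave $W-N$ unchanged. In any other round, the pulled arm has $N_a(t)<W_a(t+1)$, because these vectors sum to $t$ and $t+1$. The lower bound follows by induction. The upper bound follows because the coordinates of $W(t)-N(t)$ sum to zero. The two sums telescope. ∎

For the difference rule, we also have $W_a(t)-N_a(t)\le h_K-1$ (Degenne et al., 2020).

**Lemma 5 (Upper deviations).** *Let $z\in\mathbb R^M$ be standard Gaussian. Put $Y_n=\max_{n\le m\le M}\bar z_m^2$, $H=\sum_{n\le M}Y_n$ and $h=h_M$. For every real $y$,*
$$\mathbb P(H\ge y)\le\exp\Big(4h^3-\frac y8\Big(1+\frac1{2h^2}\Big)\Big).\tag{3}$$
*For fixed $\ell\ge1$ and $\varepsilon\in(0,1)$,*
$$\mathbb P(H+\ell Y_1\ge y)\le\exp\Big(C_{\ell,\varepsilon}\,h-\frac{(1-\varepsilon)y}{2(3+\ell)}\Big).\tag{4}$$

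*Proof.* First let $z$ be deterministic, and put
$$d_n=z_n-\bar z_n/2=(n-\tfrac12)\bar z_n-(n-1)\bar z_{n-1}.$$
The identity
$$2z_n\bar z_n-\bar z_n^2=n\bar z_n^2-(n-1)\bar z_{n-1}^2+(n-1)(\bar z_n-\bar z_{n-1})^2$$
shows that its left side has a nonnegative sum. Hence
$$|z|^2\ge\tfrac14\sum_n\bar z_n^2+\sum_nd_n^2.$$

Since $\sqrt{n(n-1)}\le n-\frac12$, we have $\sqrt n\,|\bar z_n|\le\sqrt{n-1}\,|\bar z_{n-1}|+2|d_n|/\sqrt n$. Cauchy–Schwarz gives $n\bar z_n^2\le4h\sum_id_i^2$, so $\sum_n\bar z_n^2\le4h^2\sum_id_i^2$. Also $d_1=z_1/2$. Therefore
$$(1+h^{-2})\sum_n\bar z_n^2\le4|z|^2,\qquad z_1^2+\sum_n\bar z_n^2\le4|z|^2.$$

Apply these bounds to the decreasing rearrangement $z^*$ of $(|z_n|)$, which satisfies $Y_n\le(\bar z_n^*)^2$. The functions $\sqrt H$ and $\sqrt{H+\ell Y_1}$ are norms in $z$. Their squared Lipschitz constants are thus at most $4/(1+h^{-2})$ and $3+\ell$.

For Gaussian $z$, Doob's inequality gives $\mathbb EH\le4h$ and $\mathbb EY_1\le4$. For $y\ge0$, combine Gaussian concentration with
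$$(\sqrt y-m)_+^2\ge(1-\varepsilon)y-m^2/\varepsilon.$$
This proves (4). Taking $m=2\sqrt h$ and $\varepsilon=1/(4h^2)$ proves (3). Both bounds are trivial for $y<0$. ∎

**Lemma 6 (Lower deviations).** *Let the $\zeta_n$ be independent standard Gaussians. Uniformly in $0\le u\le2K$ and $1\le m<m'$,*
$$\mathbb E\exp\Big(-\frac u8\sum_{m<n\le m'}\bar\zeta_n^2\Big)\le C\,(m/m')^{\alpha(u)}.$$

*Proof.* Write $\lambda=u/8$, $\alpha=\alpha(u)$, $S_n=n\bar\zeta_n$ and $\phi(a)=a/(1+2a)$. For $a\ge0$,
$$\mathbb E[e^{-aS_n^2}\mid S_{n-1}]=(1+2a)^{-1/2}e^{-\phi(a)S_{n-1}^2}.$$
Set $a_{m'}=\lambda/m'^2$ and $a_n=\lambda/n^2+\phi(a_{n+1})$. Conditioning backwards bounds the expectation by $\prod_{m<n\le m'}(1+2a_n)^{-1/2}$.

The function $\phi$ is increasing and 1-Lipschitz on $[0,\infty)$, and
$$\frac\alpha n-\phi\Big(\frac\alpha{n+1}\Big)=\frac{\lambda}{n(n+1+2\alpha)}\le\frac\lambda{n^2}.$$
Backward induction gives $a_n\ge\alpha/n-\alpha/m'$. Substitute this bound and use $\frac12\log(1+2a)\ge a-a^2$. ∎

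Call a probability *negligible* if it is $O(T^{-r})$ for every $r$.

**Lemma 7.** *Let $m(T)/\log T\to\infty$, and put $P(T)=\mathbb P(\min_aN_a(T)<m(T))$. If $\sum_TP(T)<\infty$, the algorithm is optimal in expectation. In any case, there is $\eta>0$ such that, for each $\delta$ and all large $T$, $\mathbb P(\tau_\delta>T)$ is at most $P(\lceil\eta T\rceil)$ plus a negligible term.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a small $\eta>0$. Outside an event of probability $P(\lceil\eta T\rceil)$ plus a negligible term, all empirical means are within $\eta$ of the true means throughout $[\lceil\eta T\rceil,T]$.

There are $o(T)$ forced rounds. Continuity of $w^*$ and Lemma 4 then make $N(T)/T$ close to $w^*(\mu)$. If $\eta$ is small enough, it follows that $Z(T)\ge(1-\varepsilon)T/T^*(\mu)$ for large $T$.

By (1), this quantity exceeds $\beta(T,\delta)$ for all $T\ge T_\delta$, where $T_\delta\sim T^*(\mu)\log(1/\delta)/(1-\varepsilon)$. This proves the tail bound. If $P$ is summable, then $\mathbb E\tau_\delta\le T_\delta+C_\varepsilon$ with $C_\varepsilon$ independent of $\delta$. Let $\delta\to0$, and then $\varepsilon\to0$. ∎

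## C PROOF OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Fix $\varepsilon\in(0,1)$. Put $r=\varepsilon/\sqrt t$ and $m=\lceil\varepsilon^{2/3}t\rceil$, with $t$ large enough that $1/m\le r$. We show that
$$\mathbb E\,\#\{K\le s<t:\ g(s)\le r\}\le C\varepsilon^{2/3}t,\tag{5}$$
where $C$ depends only on $K$.

By Lemmas 3(i) and 4, an arm is in the top two at most $C_0=2K(K+1)$ times between consecutive pulls. So there are at most $KC_0m$ times at which a top-two arm has fewer than $m$ pulls.

Fix arms $p\ne q$, and let $D(s)=\hat\mu_p(s)-\hat\mu_q(s)$. Let $s_0$ be the first time both have at least $m$ pulls. Let $V$ count the times $s\in[s_0,t)$ at which $|D(s)|\le r$ and the next pull is $p$ or $q$. Since $D$ changes only at such pulls, this pair contributes at most $C_0(V+1)$ further times to (5).

The function $\psi(x)=\sqrt{r^2+x^2}$ is convex and 1-Lipschitz, with $\psi''\ge c/r$ on $[-2r,2r]$. The next arm is determined by the history $\mathcal F_s$. If it is $a\in\{p,q\}$ and $N_a(s)=n\ge m$, then
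$$D(s+1)=D(s)\pm\frac{\xi_{a,n+1}-\bar\xi_{a,n}}{n+1}.$$
Remove the term $\bar\xi_{a,n}$ using the Lipschitz property. Then apply Taylor's formula when $|\xi_{a,n+1}|\le1$, and convexity otherwise. This gives
$$\mathbb E[\psi(D(s+1))-\psi(D(s))\mid\mathcal F_s]\ge\frac{c}{rt^2}\mathbf 1_{|D(s)|\le r}-\frac{|\bar\xi_{a,n}|}{n+1}.$$
Summing over $s\in[s_0,t)$ and using Doob's inequality,
$$\frac{c\,\mathbb EV}{rt^2}\le\sum_{a\in\{p,q\}}\Big(2\,\mathbb E\sup_{n\ge m}|\bar\xi_{a,n}|+\sum_{n\ge m}\frac{\mathbb E|\bar\xi_{a,n}|}{n+1}\Big)\le\frac C{\sqrt m}.$$
Hence $\mathbb EV\le C\varepsilon^{2/3}t$. Summing over pairs proves (5).

By Markov's inequality, for every large $t$, the event $\sum_{t/2\le s<t}g(s)^2\ge\varepsilon^2/4$ has probability at least $1-C\varepsilon^{2/3}$. By Fatou's lemma, it occurs for infinitely many $t$ with at least this probability, and then the series diverges. Let $\varepsilon\to0$. ∎

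*Proof of Theorem 1.* The empirical means are almost surely bounded. Lemmas 1 and 3(iv) give $W_a(t)\to\infty$ for every arm, so $N_a(t)\to\infty$ by Lemma 4. Hence $\hat\mu(t)\to\mu$ and $w(t)\to w^*(\mu)$. Lemma 4 now gives $N(t)/t\to w^*(\mu)$, so $Z(t)/t\to1/T^*(\mu)$. Both claims about $\tau_\delta$ follow from (1). ∎

## D PROOF OF LEMMA 2

**The event.** Put $L=\log T$, $\zeta_n=(\xi_{p,n}-\xi_{q,n})/\sqrt2$ and $S_n=n\bar\zeta_n$. Define a law $\mathbb Q$ under which
$$S_n=n^{-2\gamma}\sum_{j\le n}j^{2\gamma}\epsilon_j,$$
with independent standard Gaussians $\epsilon_j$. The sequence $\xi_{p,n}+\xi_{q,n}$ keeps its original law and stays independent of $S$.

Under $\mathbb Q$, we have $\operatorname{Var}S_n=vn+O(1)$ and $\operatorname{Var}S_n\le n$. For $m\le n$, we also have
$$\operatorname{Var}(S_n-S_m)\le(1+2\gamma)(n-m),\qquad0\le\operatorname{Cov}(\bar\zeta_m,\bar\zeta_n)\le1/n.$$

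Let $\mathcal P_T$ be the event that, for $a\in\{p,q\}$ and all $0\le m<n\le T$:

- (a) $|\bar\xi_{a,n}|\le\eta$;
- (b) $\big|\sum_{m<i\le n}\xi_{a,i}\big|\le C_1\sqrt{(n-m)\log(en)}$;
- (c) $S_n^2/(2n)\le\log\log(en)+C_1$;
- (d) $\sum_{i\le T}\bar\zeta_i^2\le vL+L^{2/3}$.

By Šidák's inequality, (a) holds for all $n\ge1$ with positive $\mathbb Q$-probability. Conditions (b) and (c) hold for all $m<n$ with $\mathbb Q$-probability tending to one as $C_1\to\infty$. For (b), this is a union bound. For (c), $n^{2\gamma}S_n$ is a Brownian motion observed at the times $\sum_{j\le n}j^{4\gamma}$. The law of the iterated logarithm therefore gives $\limsup S_n^2/(2n\log\log n)\le v<1$.

The sum in (d) has mean $vL+O(1)$ and variance $2\sum_{m,n\le T}\operatorname{Cov}(\bar\zeta_m,\bar\zeta_n)^2=O(L)$. We can thus fix $C_1$ so that $\liminf_T\mathbb Q(\mathcal P_T)>0$.

Under $\mathbb Q$, we have $\zeta_{n+1}=\epsilon_{n+1}-d_n$, where $d_n=(1-(n/(n+1))^{2\gamma})S_n$ satisfies $|d_n|\le2\gamma|\bar\zeta_n|$. On the first $T$ coordinates,
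$$\log\frac{d\mathbb Q}{d\mathbb P}=\frac12\sum_{n<T}d_n^2-\sum_{n<T}d_n\epsilon_{n+1}.$$
The last sum is centered with variance $O(L)$. By (d), the log-likelihood ratio is at most $(2\gamma^2v+o(1))L$ on a subset of $\mathcal P_T$ whose $\mathbb Q$-probability is bounded below. This proves the bound on $\mathbb P(\mathcal P_T)$.

**The trajectory.** Part 1 is condition (a). Under the hypothesis of part 2, the top two arms at every time $K\le s\le t$ are $p$ and $q$, and all other gaps are at least $\eta$. Only $O(\log s)$ of the first $s$ rounds are forced.

Lemmas 3(i) and 4 give $N_p(s),N_q(s)\ge cs$. By (b), $g(s)^2=O(\log s/s)$. By Lemma 3(ii) and (iii), the total weight of the other arms is $\omega(s)=O(\log s/s)$. A second application of Lemmas 3(i) and 4 gives
$$N_p(s),\,N_q(s)=s/2+O(\log^2s).$$
With $n=\lfloor s/2\rfloor$, condition (b) then yields
$$g(s)^2=2\bar\zeta_n^2+O(s^{-3/2}\log^2s).$$

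The error term is summable, and each $n$ corresponds to at most two values of $s$. Since $\rho\le g^2/4$, condition (d) gives the bound on $\sum_s\rho(s)$. Finally,
$$Z(s)\le\frac{s\,g(s)^2}{8}\le\frac{S_n^2}{2n}+C\le\log\log(es)+C',$$
where $C'$ does not depend on $T$. By (1), the algorithm has not stopped if $\delta$ is small enough. ∎

## E PROOF OF THEOREM 2

Let $p,q$ be a tied pair of depth $k$, with mean zero. Let $B$ be the set of the $k$ other arms with nonnegative mean. Choose $\eta>0$ so that every remaining arm has mean at most $-3\eta$. With positive probability, all running means of those remaining arms stay at most $-2\eta$. Apply Lemma 2 with $\gamma=\alpha(k)$, and put $L=\log T$.

Fix $\varepsilon>0$. The sequence $u_n=n^{-1}\sum_{i\le n}i^{-1/2}$ is decreasing, and $u_n\sim2/\sqrt n$. So we can fix $M$ with $\sum_{n=2}^Mu_n^2\ge4h_M/(1+\varepsilon)$. Define $y>0$ by
$$y^2=\frac{(1+\varepsilon)^3vL}{4h_M}.$$
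For each $a\in B$, require
$$\mu_a+\xi_{a,n}\le-2\eta-y/\sqrt n\qquad(n\le M).$$
For one arm, this has probability $\exp(-(1+o(1))y^2h_M/2)=T^{-(1+\varepsilon)^3v/8+o(1)}$.

Work on the intersection of these events with $\mathcal P_T$. Suppose that $t+1\le T$ is the first round in which an arm $a\in B$ receives its $(M+1)$-th pull. Then Lemma 2 applies up to time $t$.

For $s\le t$, we have $x_a(s)\ge y\,u_{N_a(s)}$ and $\rho(s)\le\eta^2$. Since $y\to\infty$, Lemma 3 gives $w_a(s)/w_b(s)\le\varepsilon$ for large $T$. Hence $w_a(s)x_a(s)^2\le(1+\varepsilon)\rho(s)$.

Let $D_n$ be the total weight that $a$ receives while $N_a=n$. Its $(n+1)$-th pull requires $W_a>n$, and $W_a(K)=1$. So $D_1+\dots+D_n\ge n-1$ for $n\le M$. Summation by parts gives
$$(1+\varepsilon)\sum_{s\le t}\rho(s)\ge y^2\sum_{n\le M}D_nu_n^2\ge y^2\sum_{n=2}^Mu_n^2\ge(1+\varepsilon)^2vL.$$
This contradicts Lemma 2 for large $T$.

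So no arm of $B$ has more than $M$ pulls by time $T$, and Lemma 2 gives $\tau_\delta>T$. The events we required involve disjoint sets of arms, so they are independent. Therefore
$$\mathbb P(\tau_\delta>T)\ge T^{-v\,(2\gamma^2+(1+\varepsilon)^3k/8)-o(1)}.$$
The constant $\delta_0$ does not depend on $\varepsilon$. As $\varepsilon\to0$, the exponent tends to $v(2\gamma^2+k/8)=v\gamma(4\gamma+1)=\gamma$. ∎

## F PROOF OF THEOREM 3

Put $L=\log T$ and $M=\lceil L^2\rceil$. Call an arm *settled* once it has $M$ pulls. By Lemma 7, it suffices to bound the probability of
$$\mathcal B=\{\min_aN_a(T)<M\}.$$

Let $\mathcal G$ be the event that $\big|\sum_{m<i\le n}\xi_{a,i}\big|\le L^{2/3}\sqrt{n-m}$ for all $a$ and all $0\le m<n\le T$. Its complement has probability at most $2KT^2e^{-L^{4/3}/2}$, which is negligible. On $\mathcal G$, all gaps are $O(L^{2/3})$, and settled arms are estimated to within $L^{-1/3}$.

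Steps 1 to 3 take place on $\mathcal B\cap\mathcal G$, with $T$ large. We treat the ratio rule first.

**Step 1: almost all time is spent on a tied pair.** Some arm is unsettled up to time $T$. Applying Lemmas 3(iv) and 4 to it gives
$$\sum_{t<T}g(t)^2=O(L^{10/3}).\tag{6}$$
Call $t\in[K,T)$ *regular* if:

- (a) the top two arms are settled;
- (b) they have the same true mean;
- (c) every unsettled arm satisfies $W_a(t+1)\le N_a(t)+1$.

By Lemmas 3(i) and 4, condition (a) fails $O(L^2)$ times. If (a) holds and (b) fails, then $g(t)\ge c$, which happens $O(L^{10/3})$ times by (6).

If (c) fails, some arm has $N_a(t)/W_a(t+1)<1-1/M$. The pulled arm $i$ then satisfies the same inequality. Since $W_i(t+1)-N_i(t)\le K$, this forces $N_i(t)<KM$. There are at most $K^2M$ such pulls.

In total, at most $L^4$ times are irregular. If there is no tie, the counts for (a) and (b) already show that $\mathcal B\cap\mathcal G$ is empty under either rule. Lemma 7 then covers the case $k=\infty$.

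At a regular time, the top two arms have the largest true mean among settled arms. In particular, the $k$ best arms are unsettled. No three means coincide, so every other settled arm has gap at least $c$. Lemma 3(ii) and (iii), Lemma 4 and (6) give
$$\sum_{t\text{ regular}}\omega(t)\le L^4.\tag{7}$$
We now bound $R=\sum_{t\text{ regular}}\rho(t)$ from both sides.

**Step 2: the tied arms bound $R$ from below.** The set of settled arms only grows, so the true mean of the top pair is nondecreasing along regular times. For each pair $j$ that appears, let $s_j$ and $s_j'$ be its first and last regular times. The intervals $[s_j,s_j']$ are disjoint, and there are at most $K$ of them. They cover all but $L^4$ times in $[K,T)$, so
$$\sum_j\log(s_j'/s_j)\ge L-O(\log L).$$

Let pair $j$ be $\{p,q\}$, and put $\zeta_{j,n}=(\xi_{p,n}-\xi_{q,n})/\sqrt2$. Consider $t\in[L^{20}s_j,s_j']$ and $n=\lfloor t/2\rfloor$. By Lemma 3(i), Lemma 4 and (7),
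$$|N_a(t)-t/2|\le s_j+2L^4+K=O(tL^{-16})\qquad(a=p,q).$$
On $\mathcal G$, this gives $|\bar\xi_{a,N_a(t)}-\bar\xi_{a,n}|=O(L^{-7}t^{-1/2})$. If $t$ is regular, it follows that
$$g(t)^2=2\bar\zeta_{j,n}^2+O(L^{-6}/t).$$

Throughout this range of $t$, we also have $\bar\zeta_{j,n}^2=O(L^{-18})$. Now sum the inequality $\rho\ge(1-2\omega)g^2/4$ over regular times. The displayed error, the terms involving $\omega$, and the omitted irregular times each contribute $o(1)$.

Let $m_j$ be the smallest power of two that is at least $L^{20}s_j$. Let $m_j'$ be the largest power of two that is at most $s_j'/4$. Discard the pairs with $m_j\ge m_j'$. Each $n\in(m_j,m_j']$ corresponds to two times $t$ in the range above, so
$$R\ge U-1,\qquad\text{where }\ U=\sum_j\sum_{m_j<n\le m_j'}\bar\zeta_{j,n}^2\ \text{ and }\ \sum_j\log\frac{m_j'}{m_j}\ge L-C\log L.\tag{8}$$

**Step 3: each better arm bounds $R$ from above.** Let $a$ be one of the $k$ best arms. At a regular time, the leader's empirical mean is below $\mu_a$. Hence $0\le x_a(t)\le|\bar\xi_{a,N_a(t)}|$.

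Let $D_n$ be the sum of $w_a(t)$ over regular times with $N_a(t)=n$. Apply condition (c) at the last regular time with $N_a(t)\le n$, if there is one. Since $W_a(K)=1$, we get $D_1+\dots+D_n\le n$.

Define $Y_{a,n}$ and $H_a$ from $\xi_{a,1},\dots,\xi_{a,M}$ as in Lemma 5. The $Y_{a,n}$ are nonincreasing in $n$. Lemma 3(ii) and summation by parts give
$$R\le\sum_{n<M}D_n\bar\xi_{a,n}^2\le\sum_{n<M}D_nY_{a,n}\le H_a.\tag{9}$$

**Step 4: combining the bounds.** There are $L^{O(1)}$ possible choices of pairs and endpoints in (8). Fix one deterministically. The $k$ best arms belong to no tied pair, and different tied pairs are disjoint. So the variables $H_a$ and the inner sums of $U$ are all independent.

Put $u=k(1+1/(2h_M^2))$. By (3) and Lemma 6,
$$\mathbb P\big(\min_aH_a\ge U-1\big)\le e^{4kh_M^3}\,\mathbb E\,e^{-u(U-1)/8}\le e^{O(\log^3L)}\,T^{-\alpha(u)}.$$
Since $h_M=O(\log L)$, we have $\alpha(u)\ge\alpha(k)+c/\log^2L$. A union bound gives
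$$\mathbb P(\mathcal B)\le T^{-\alpha(k)}\exp(-c'L/\log^2L).$$
This is summable in $T$ whenever $\alpha(k)\ge1$, including the case of equality. Lemma 7 proves part 1.

**The difference rule.** Fix $\varepsilon\in(0,1)$. Replace (c) by the condition that $w_a(t)\le\varepsilon$ for every unsettled arm. By Lemma 4, this fails $O(L^2)$ times, so Steps 1 and 2 go through.

In Step 3, the bound $W_a(t)-N_a(t)\le h_K-1$ gives $D_1+\dots+D_n\le n+\ell$, where $\ell=\max\{1,h_K-2+\varepsilon\}$. Thus (9) becomes $R\le H_a+\ell Y_{a,1}$. Using (4) in Step 4 gives
$$\mathbb P(\mathcal B)\le T^{-\alpha(u)+o(1)},\qquad u=\frac{4k(1-\varepsilon)}{3+\ell}.$$
As $\varepsilon\to0$, we have $u\to k'$. Lemma 7 proves part 2. ∎

## G PROOF OF THEOREM 4

**Part 1.** At most $K\lceil f(T)\rceil=o(T)$ of the first $T$ rounds are forced. If $\min_aN_a(T)<f(\lfloor T/2\rfloor)$, every round from $\lfloor T/2\rfloor+1$ to $T$ would be forced. This is impossible for large $T$. Apply Lemma 7 with $m(T)=f(\lfloor T/2\rfloor)$.

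**Part 2.** Put $L=\log T$, and choose $c_f$ with $\lceil f(T)\rceil\le c_fL$ for large $T$. Take $\mu=(\eta,0,0,-1,\dots,-1)$ with a small $\eta\le1/3$. Apply Lemma 2 to arms 2 and 3 with $\gamma=1/4$. Then $v=1/2$ and $\mathbb P(\mathcal P_T)\ge T^{-1/16-o(1)}$. With positive probability, all running means of arms $4,\dots,K$ stay at most $-2\eta$.

Let
$$n_1=\Big\lceil\Big(c_f+\frac{1.1}{(98\eta)^2}\Big)L\Big\rceil,$$
and require the first $n_1$ running means of arm 1 to be at most $-99\eta$. If that arm had mean $-100\eta$, this event would have probability bounded below, by Šidák's inequality. Under that law, the log-likelihood ratio of the $n_1$ rewards is $(1+o(1))\,n_1(101\eta)^2/2$ in probability. The true probability is therefore at least $\exp(-(1+o(1))\,n_1(101\eta)^2/2)$.

On the intersection of these events, Lemma 2 applies as long as $N_1\le n_1$, and $x_1\ge98\eta$ during that time. For any such $t<T$, Lemmas 3(ii) and 4 give
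$$N_1(t+1)\le c_fL+\frac{(1+o(1))L}{(98\eta)^2}+1\le n_1.$$
By induction, $N_1(T)\le n_1$. Hence $\tau_\delta>T$ for $\delta\le\delta_0$.

By independence, $\mathbb P(\tau_\delta>T)\ge T^{-\kappa-o(1)}$, where
$$\kappa=\frac1{16}+\frac{1.1\cdot101^2}{2\cdot98^2}+\frac{c_f(101\eta)^2}{2}.$$
The first two terms sum to less than $0.65$. For small $\eta$, we have $\kappa<1$, so $\mathbb E\tau_\delta=\infty$. ∎
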